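\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assume}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Blb}{B^{\mathrm{lb}}}
\newcommand{\Bub}{B^{\mathrm{ub}}}
\newcommand{\Cpr}{C^{\mathrm{pr}}}
\newcommand{\Cdp}{C^{\mathrm{dp}}}

\begin{document}

\title{A Short Proof of Throughput Optimality for SDADO in NDN-based Computing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Service Discovery Assisted Dynamic Orchestration (SDADO) is a distributed algorithm of Feng et al.\ for running function chains over Named Data Networking (NDN). Their main theorem assumes bounded i.i.d.\ requests, a divisibility condition on packet sizes and processing costs, and quantized distance estimates. It states that a load with slack $\epsilon$ in the capacity region gives a time-average interest backlog of at most a constant over $\epsilon$, with probability~1. We give a short, self-contained proof. Inspecting one commodity per link shows that SDADO is within an additive constant of ordinary, unbiased backpressure. Squaring the resulting drift inequality then leads to the probability~1 bound. The proof needs no bias coefficient, no stationary randomized policy, and no martingale limit theorem. It also removes the quantization assumption: the bound is the same for all finite distance estimates.
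\end{abstract}

\section{Introduction}
\label{sec_intro}
A computing network that serves chains of functions has to decide, slot by slot, where each request travels and which node executes each function. Backpressure \cite{TE} makes such decisions from queue lengths alone and supports every load in the interior of the capacity region, but under light traffic it sends packets along long routes. A common remedy adds a bias to the queue differences, based on distances \cite{NMR} or on more remote queues \cite{CYL}. For function chains, the EDCNC algorithm \cite{DCNC} uses a distance bias with a tunable coefficient.

Feng et al.\ \cite{SDADO} introduced Service Discovery Assisted Dynamic Orchestration (SDADO) for computing networks built on Named Data Networking (NDN). It has no such coefficient. Each link instead subjects the commodities to a test involving both backlogs and discovered distances. Theorem~1 of \cite{SDADO} states that the algorithm is throughput optimal, with an almost sure bound on the time-average interest backlog.

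The only proof of that theorem known to us is the original one, which has three parts. First, it reconstructs a bias coefficient for every link and slot, bounds it using a quantization assumption on the distances, and uses a piecewise linear envelope to show that SDADO nearly maximizes the biased weight. The bias is later added to the Lyapunov drift and removed again. Second, it takes a stationary randomized policy from the capacity theorem of \cite{DCNC}. Third, it invokes Neely's probability~1 theorem \cite{NeelyAS}. That theorem, which also covers unbounded increments, is proved through a negative drift for the norm of the backlog, a third-moment bound, and the strong law for martingale differences.

This paper replaces all three parts: i) we compare SDADO directly with \emph{unbiased} backpressure, by observing that a commodity with the largest backlog difference passes the test once that difference reaches a fixed threshold; ii) we obtain the one fact needed about the capacity region from conservation of packets; iii) we square the drift inequality, which bounds the second moments and reduces the almost sure statement to a variance computation. Under the other hypotheses of \cite{SDADO}, namely bounded i.i.d.\ requests and Assumption~\ref{as_div} below, this proves the theorem without the quantization assumption. The only probabilistic limit theorem we quote is the strong law for i.i.d.\ variables.

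Several of the tools are classical. The quadratic drift method for backpressure comes from \cite{TE}. Its tolerance of a bounded loss of weight is the ``$C$-additive approximation'' principle of \cite{NeelyBook}, recently applied to a different computing-network policy in \cite{DAG}. Expressing slack through a maximum weight, as in ii), is standard; see, e.g., \cite{LTX}. Bounding a higher moment on the way to an almost sure statement is the plan of \cite{NeelyAS}, and iii) shortens it for bounded arrivals. Our final step uses Rajchman's subsequence of squares \cite{Rajchman} and fills the gaps by monotonicity, as Etemadi does \cite{Etemadi}.

Sections~\ref{sec_model} and~\ref{sec_sdado} recall the model and the algorithm of \cite{SDADO}. Section~\ref{sec_analysis} states the results, and Section~\ref{sec_concl} concludes. The appendices contain the proofs.

\section{System Model}
\label{sec_model}
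\subsection{Network and Service Model}
Time runs in slots $t=0,1,\dots$ on a finite network $(\mathcal V,\mathcal E)$ whose links come in opposite pairs. Node $i$ has neighbor set $\mathcal O(i)$, processing capacity $\Cpr_i$, and data producing capacity $\Cdp_i$, either of which may be zero. Link $(i,j)$ has mean capacity $\bar C_{ij}$.

Each of finitely many services $\phi$ consists of functions $(\phi,0),\dots,(\phi,K_\phi)$, the first of which produces data. A request travels as an \emph{interest packet} and collects commitments to these functions in reverse order. The interests of consumer $c$ that next need function $(\phi,k)$ form the \emph{commodity} $m=(\phi,k,c)$. We write $m^{\pm}=(\phi,k\pm1,c)$, and terms indexed by a nonexistent commodity are zero. A commitment turns an interest of commodity $m$ into one of $m^-$, or removes it if $k=0$. Commodity $m$ has data packet size $z^m>0$ and, if $k\ge1$, processing cost $r^m>0$. Put $z_{\max}=\max_m z^m$ and $r_{\min}=\min_m r^m$.

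\subsection{Queuing Model}
The \emph{virtual backlog} $U_i^m(t)$ is $z^m$ times the number of interests of commodity $m$ waiting at node $i$ when slot $t$ begins. The initial vector $\bU(0)$ is arbitrary and fixed; a random one is handled by conditioning.

Consumer $c$ issues $a_c^\phi(t)$ requests for service $\phi$ in slot $t$, where $\sum_\phi a_c^\phi(t)\le A_{\max}$. Let $A_i^m(t)=z^m a_i^\phi(t)$ if $m=(\phi,K_\phi,i)$, and let $A_i^m(t)=0$ otherwise. The vectors $\bA(t)$ are i.i.d.\ with mean $\bm\chi$, and $\bA(t)$ is independent of the history $\mathcal F_t$ of the system up to the beginning of slot $t$. Note that
\begin{equation}
\sum\nolimits_m A_i^m(t)\le\alpha\triangleq z_{\max}A_{\max}.
\label{eq_alpha}
\end{equation}

An \emph{action} $\by=(b_{ij}^m,p_i^m)$ assigns $b_{ij}^m$ interests of commodity $m$ to link $(i,j)$ and $p_i^m$ to commitment at node $i$. It offers each queue the outflow and inflow
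\begin{align*}
D_i^m(\by)&=z^m\Big(\sum\nolimits_{j\in\mathcal O(i)}b_{ij}^m+p_i^m\Big),\\
R_i^m(\by)&=z^m\Big(\sum\nolimits_{j\in\mathcal O(i)}b_{ji}^m+p_i^{m^+}\Big).
\end{align*}
With $[x]^+=\max\{x,0\}$, the action $\by(t)$ of slot $t$ gives, entrywise,
\begin{equation}
\bU(t+1)\le[\bU(t)-\bD(\by(t))]^++\bR(\by(t))+\bA(t).
\label{eq_queue}
\end{equation}
This is an inequality because a queue may hold fewer packets than are assigned to leave it \cite[Sec.~III-C]{DCNC}. The packets that do move form an action $\tilde\by(t)\le\by(t)$, for which
\begin{equation}
\bU(t+1)=\bU(t)-\bD(\tilde\by(t))+\bR(\tilde\by(t))+\bA(t).
\label{eq_conserve}
\end{equation}

\subsection{System Constraints}
An action is \emph{feasible} if its entries are nonnegative integers, $p_i^m=0$ whenever node $i$ does not host the function needed by $m$, and
\begin{subequations}
\label{eq_cap}
\begin{align}
\sum\nolimits_m z^m b_{ij}^m&\le\bar C_{ji}, &&(i,j)\in\mathcal E,\\
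\sum\nolimits_{m:\,k\ge1}r^m p_i^m&\le\Cpr_i, &&i\in\mathcal V,\\
\sum\nolimits_{m:\,k=0}z^m p_i^m&\le\Cdp_i, &&i\in\mathcal V.
\end{align}
\end{subequations}
The capacity $\bar C_{ji}$ appears because data return over the opposite link. A policy chooses $\by(t)$ from the finite set $\mathcal Y$ of feasible actions, and then $\tilde\by(t)\in\mathcal Y$ too.

The network is \emph{rate stable} if $\bU(t)/t\to\mathbf 0$ with probability~1. The \emph{capacity region} $\Lambda$ is the closure of the set of mean vectors of i.i.d.\ arrivals, allowed at any queue, for which some policy achieves rate stability.

\section{The SDADO Algorithm}
\label{sec_sdado}
Service discovery gives node $i$ a distance estimate $L_i^m$ for each commodity. Its mechanism plays no role here. Unless stated otherwise, the $L_i^m$ are arbitrary real numbers, which may change from slot to slot and depend on the history. We keep only the second of the two assumptions in \cite{SDADO}.

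\begin{assume}
\label{as_div}
Either i) every $z^m$ divides every $\bar C_{ji}$ and $\Cdp_i$, and every $r^m$ divides every $\Cpr_i$; or ii) all commodities have the same size $z$ and the same processing cost $r$.
\end{assume}

In case ii), each capacity is rounded down to a multiple of $z$ or $r$ so that whole packets are assigned. This leaves $\mathcal Y$ unchanged and reduces ii) to i). Thus any one commodity can be assigned the full capacity of a resource.

\emph{Data producing and processing commitment.} The producer at node $i$ gives each commodity that it can serve the weight $U_i^m(t)$. The processor uses the weight
\[
\big(z^mU_i^m(t)-z^{m^-}U_i^{m^-}(t)\big)/r^m.
\]
Each devotes its full capacity to a commodity of largest weight if that weight is positive, and otherwise idles.

\emph{Interest forwarding.} Fix a link $(i,j)$ and a slot $t$. Let $h_i=2\sum_{v\in\mathcal O(i)}\bar C_{vi}$; our proofs work for any constant $h_i\ge0$. Write
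\[
\Delta U^m=U_i^m(t)-U_j^m(t),\qquad \Delta L^m=L_i^m-L_j^m.
\]
For a commodity $m$, and any $m'$ with $\Delta L^{m'}\ne\Delta L^m$, put
\[
\omega^{m',m}=\frac{\Delta U^{m'}-\Delta U^m}{\Delta L^m-\Delta L^{m'}}.
\]
Define two numbers:
\begin{itemize}
\item $\Blb_m$ is the maximum of $0$, the ratios $\omega^{m',m}$ with $\Delta L^{m'}<\Delta L^m$, and, if $\Delta L^m>0$, the ratio $-\Delta U^m/\Delta L^m$;
\item $\Bub_m$ is the minimum of $+\infty$, the ratios $\omega^{m',m}$ with $\Delta L^{m'}>\Delta L^m$, and, if $\Delta L^m<0$, the ratio $-\Delta U^m/\Delta L^m$.
\end{itemize}
Thus the ratios with positive denominator enter $\Blb_m$, and those with negative denominator enter $\Bub_m$. Call $m$ \emph{eligible} if it passes the test of \cite[Algorithm~6]{SDADO}:
\begin{itemize}
\item[E1)] For every $m'$, the difference $\Delta U^{m'}-\Delta U^m$ is negative if $\Delta L^{m'}>\Delta L^m$, at most $0$ if $\Delta L^{m'}=\Delta L^m$, and at most $h_i$ if $\Delta L^{m'}<\Delta L^m$.
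\item[E2)] $\Delta U^m\ge-h_i$ if $\Delta L^m>0$, and $\Delta U^m\ge h_i$ otherwise.
\item[E3)] $\Blb_m\le\Bub_m$.
\end{itemize}
SDADO scans all commodities in a priority order and sets $b_{ij}^m(t)=\bar C_{ji}/z^m$ for the first eligible one. The others get nothing, and the link idles if none is eligible. Our results hold for every order, so we omit the particular one used in \cite[Algorithm~5]{SDADO}.

\section{Algorithm Analysis}
\label{sec_analysis}
The unbiased backpressure weight of an action $\by$ at a backlog vector $\bu$, and its largest possible value, are
\[
Z(\bu,\by)=\langle\bu,\bD(\by)-\bR(\by)\rangle,\quad
Z^*(\bu)=\max_{\by\in\mathcal Y}Z(\bu,\by).
\]
The following lemma is all that we need to know about SDADO.

\begin{lem}
\label{lem_gap}
Under Assumption~\ref{as_div}, the action $\by(t)$ of SDADO satisfies, in every slot,
\[
Z(\bU(t),\by(t))\ge Z^*(\bU(t))-B_1,
\]
where $B_1\triangleq\sum_{(i,j)\in\mathcal E}h_i\bar C_{ji}$.
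\end{lem}
\begin{proof}
See Appendix~\ref{app_lem}.
\end{proof}

By \eqref{eq_alpha} and \eqref{eq_cap}, the total outflow offered at node $i$ in a slot, and its total inflow including new requests, are at most
\begin{align*}
\mu_i^{\mathrm{out}}&=\sum\nolimits_{j\in\mathcal O(i)}\bar C_{ji}+\frac{z_{\max}}{r_{\min}}\Cpr_i+\Cdp_i,\\
\mu_i^{\mathrm{in}}&=\sum\nolimits_{j\in\mathcal O(i)}\bar C_{ij}+\frac{z_{\max}}{r_{\min}}\Cpr_i+\alpha,
\end{align*}
respectively. Put $B_0\triangleq\frac12\sum_i[(\mu_i^{\mathrm{out}})^2+(\mu_i^{\mathrm{in}})^2]$.

\begin{thm}
\label{thm_main}
In the model of Section~\ref{sec_model}, suppose that Assumption~\ref{as_div} holds and that $\bm\chi+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$. Then under SDADO, with probability~1,
\begin{equation}
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_{i,m}U_i^m(\tau)\le\frac{B_0+B_1}{\epsilon}.
\label{eq_main}
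\end{equation}
The network is also rate stable.
\end{thm}
\begin{proof}
See Appendix~\ref{app_thm}.
\end{proof}

This is \cite[Theorem~1]{SDADO} without its assumption that distinct distances differ by at least a quantization step $\delta_L$. Our $B_0$ is a node-by-node form of the constant in \cite[Appendix~B]{SDADO}, except that we include the factor $z_{\max}$ that converts $A_{\max}$ to the units of $\bU$. The constant $B_1$ obtained there is
\[
\Big(\frac{3l_{\max}}{\delta_L}-1\Big)\,|\mathcal V|\,\big(\max_i h_i\big)\Big(\max_i\sum\nolimits_{j}\bar C_{ji}\Big),
\]
where $l_{\max}$, the largest link length, is taken to be at least $\delta_L$. Our $B_1$ is at most half of this and involves no distances.

Feng et al.\ also give a \emph{knapsack variant} for networks that violate Assumption~\ref{as_div}. Its producers and processors maximize their total weight exactly over feasible integer assignments. A link with no eligible commodity idles. A link whose first eligible commodity is $m$ sets
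\[
\eta=\min\{\Blb_m+1,\ (\Blb_m+\Bub_m)/2\}
\]
and maximizes $\sum_{m'}(\Delta U^{m'}+\eta\Delta L^{m'})z^{m'}b_{ij}^{m'}$ over its feasible assignments. The same argument recovers \cite[Corollary~1]{SDADO}.

\begin{coro}
\label{cor_knap}
If the distances $L_i^m$ are fixed real numbers, then Theorem~\ref{thm_main} holds for the knapsack variant without Assumption~\ref{as_div}, with $B_1$ replaced by a constant that also depends on the distances.
\end{coro}
\begin{proof}
See Appendix~\ref{app_cor}.
\end{proof}

\section{Conclusions}
\label{sec_concl}
Under Assumption~\ref{as_div}, the distances can cost a link at node $i$ at most $h_i$ in backpressure weight per unit of capacity. For bounded i.i.d.\ requests, this fact and one drift inequality give the throughput optimality of SDADO. In particular, inaccurate or outdated discovery results cannot destabilize the interest queues at loads interior to the capacity region, provided the reported distances are finite.

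\appendices
\section{Proof of Lemma~\ref{lem_gap}}
\label{app_lem}
Collecting the coefficient of each entry of $\by$ gives
\begin{align*}
Z(\bu,\by)={}&\sum_{(i,j)\in\mathcal E}\sum_m(u_i^m-u_j^m)z^mb_{ij}^m\\
&+\sum_{i,m}\big(z^mu_i^m-z^{m^-}u_i^{m^-}\big)p_i^m.
\end{align*}
So at $\bu=\bU(t)$, each link, processor, or producer contributes $\sum_m w^ms^m$, where $s^m\ge0$ is the capacity that it spends on $m$. Here $w^m=\Delta U^m$ for a link, and otherwise $w^m$ is the weight defined in Section~\ref{sec_sdado}. Under any feasible action, a resource of capacity $C$ contributes at most $Cw^*$, where $w^*=[\max_m w^m]^+$. The producers and processors of SDADO attain this value. It remains to show that each link $(i,j)$ contributes at least $\bar C_{ji}(w^*-h_i)$.

\emph{The link serves a commodity $m$.} By E1, $\Delta U^m\ge\Delta U^{m'}-h_i$ for all $m'$, and by E2, $\Delta U^m\ge-h_i$. Hence $\Delta U^m\ge w^*-h_i$, and the link contributes $\bar C_{ji}\Delta U^m$.

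\emph{The link idles.} It contributes $0$, so we need $w^*\le h_i$. Choose $m$ with the largest $\Delta U^m$, breaking ties in favor of the largest $\Delta L^m$. This choice satisfies E1. Suppose that $\Delta U^m\ge h_i$. Then E2 holds. Moreover, every ratio in the definitions of $\Blb_m$ and $\Bub_m$ has a nonpositive numerator, so the signs of the denominators give $\Blb_m=0\le\Bub_m$. Thus $m$ is eligible, which is impossible on an idle link. Therefore $\Delta U^m<h_i$, and $w^*\le h_i$. \hfill$\square$

\section{Proof of Theorem~\ref{thm_main}}
\label{app_thm}
Put $B=B_0+B_1$ and, with $\|\cdot\|$ the Euclidean norm,
\begin{gather*}
V_t=\tfrac12\|\bU(t)\|^2,\qquad X_t=\sum\nolimits_{i,m}U_i^m(t),\\
\xi_t=\langle\bU(t),\bA(t)-\bm\chi\rangle.
\end{gather*}
These variables are bounded for each fixed $t$. The assumptions on the arrivals give $\E\{\xi_t\mid\mathcal F_t\}=0$ and $|\xi_t|\le\alpha X_t$.

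\emph{Step 1: the capacity region.} Fix a vector $\bu$. Suppose that some policy is rate stable for i.i.d.\ arrivals $\bA'(t)$ of mean $\bm\chi'$, and call its backlog $\bU'(t)$. Summing \eqref{eq_conserve} gives
\[
\sum\nolimits_{\tau<t}\langle\bu,\bA'(\tau)\rangle\le tZ^*(\bu)+\langle\bu,\bU'(t)-\bU'(0)\rangle.
\]
Divide by $t$. The strong law of large numbers yields $\langle\bu,\bm\chi'\rangle\le Z^*(\bu)$. This inequality passes to the closure $\Lambda$, so
\begin{equation}
Z^*(\bu)\ge\langle\bu,\bm\chi+\epsilon\mathbf 1\rangle\quad\text{for every }\bu.
\label{eq_slack}
\end{equation}

\emph{Step 2: the drift inequality.} For $u,s,a\ge0$,
\[
([u-s]^++a)^2\le u^2+s^2+a^2+2u(a-s).
\]
Apply this to each entry of \eqref{eq_queue} and sum. At node $i$ the terms $s^2$ add up to at most $(\mu_i^{\mathrm{out}})^2$, and the terms $a^2$ to at most $(\mu_i^{\mathrm{in}})^2$. Hence
\[
V_{t+1}\le V_t+B_0-Z(\bU(t),\by(t))+\langle\bU(t),\bA(t)\rangle.
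\]
By Lemma~\ref{lem_gap} and \eqref{eq_slack}, on every sample path,
\begin{equation}
0\le V_{t+1}\le V_t+B-\epsilon X_t+\xi_t.
\label{eq_drift}
\end{equation}
With $M_t=\sum_{\tau<t}\xi_\tau$, summation gives
\begin{equation}
\epsilon\sum\nolimits_{\tau<t}X_\tau\le V_0+Bt+M_t.
\label{eq_sum}
\end{equation}
It remains to control $M_t$.

\emph{Step 3: squaring the drift inequality.} Square \eqref{eq_drift} and take expectations. The term linear in $\xi_t$ has mean zero, so
\[
\E V_{t+1}^2\le\E\big\{(V_t+B-\epsilon X_t)^2+\alpha^2X_t^2\big\}.
\]
If $d$ is the number of queues, then $X_t^2/d\le2V_t\le X_t^2$. Expanding the square therefore gives
\[
\E V_{t+1}^2+\E X_t^2\le\E V_t^2+\E g(X_t),
\]
where $g(x)=(B+\alpha^2+1)x^2+(B-\epsilon x)^2-\epsilon x^3/d$. This cubic has a negative leading coefficient, so it has a finite maximum $G$ on $[0,\infty)$. Summing over slots,
\begin{equation}
\E V_t^2+\sum\nolimits_{\tau<t}\E X_\tau^2\le V_0^2+Gt.
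\label{eq_moment}
\end{equation}

\emph{Step 4: the limit.} Since $\E\{\xi_t\mid\mathcal F_t\}=0$, the $\xi_t$ are orthogonal, and \eqref{eq_moment} gives
\[
\E M_t^2=\sum\nolimits_{\tau<t}\E\xi_\tau^2\le\alpha^2(V_0^2+Gt).
\]
Thus the series $\sum_{n\ge1}(M_{n^2}/n^2)^2$ has finite expectation. With probability~1 it converges, and then $M_{n^2}/n^2\to0$. For $t\ge1$ let $n=\lceil\sqrt t\,\rceil$. Because $X_\tau\ge0$, inequality \eqref{eq_sum} at time $n^2$ implies
\[
\frac{\epsilon}{t}\sum_{\tau<t}X_\tau\le\frac{n^2}{t}\Big(B+\frac{V_0+M_{n^2}}{n^2}\Big).
\]
The right side tends to $B$ with probability~1, which proves \eqref{eq_main}.

By \eqref{eq_moment}, the series $\sum_{t\ge1}(V_t/t^2)^2$ also has finite expectation. Hence $\bU(t)/t\to\mathbf 0$ with probability~1. \hfill$\square$

\section{Proof of Corollary~\ref{cor_knap}}
\label{app_cor}
Appendix~\ref{app_thm} uses only that the actions are feasible and satisfy the inequality of Lemma~\ref{lem_gap}. It therefore suffices to bound the unbiased weight lost at each resource. Producers and processors lose nothing. A link with no eligible commodity loses at most $h_i\bar C_{ji}$, as in Appendix~\ref{app_lem}.

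For the other links, let $\ell$ be the largest $|\Delta L^m|$ over all links and commodities. Choose $\delta>0$ no larger than any positive difference among the finitely many numbers $0$ and $\Delta L^m$. If $m$ is eligible, each ratio in $\Blb_m$ has numerator at most $h_i$, by E1 and E2, and denominator at least $\delta$. So $0\le\eta\le1+h_i/\delta$. On every feasible assignment, the objective of the link differs from its unbiased weight by at most $\eta\ell\bar C_{ji}$. Its maximizer thus loses at most twice that amount, and we may replace $B_1$ by
\[
\sum\nolimits_{(i,j)\in\mathcal E}\max\{h_i,\ 2\ell(1+h_i/\delta)\}\,\bar C_{ji}.
\tag*{$\square$}
\]

\end{document}
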